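\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{exm}[thm]{Example}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\rr}{\mathbb R}
\newcommand{\CB}{\mathcal B}
\newcommand{\CP}{\mathcal P}
\newcommand{\CW}{\mathcal W}
\newcommand{\qv}[1]{\langle #1\rangle}
\newcommand{\ka}{\varkappa}
\newcommand{\la}{\lambda}
\newcommand{\ga}{\gamma}
\newcommand{\sg}{\sigma}

\begin{document}
\title[Control of unstable SPDEs with saturating sensors]{How many saturating sensors are needed to control an unstable stochastic heat equation?}
\author{Claude}
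\date{Autonomous unpublished manuscript}

\subjclass[2020]{93E20, 93E15, 93E11, 60H15}
\keywords{Partially observed optimal control, stochastic partial differential equations, saturating sensors, moment stabilization, noisy search}

\begin{abstract}
We study the long-time optimal cost of a linear stochastic heat equation with distributed control, observed in white noise through finitely many fixed saturating sensors. The unstable eigenvalues $\la_1>\dots>\la_n\ge0$ are simple, the noise excites their modes, and the sensors read linearly independent averages, each involving every unstable mode. Let $C$ be half the sum of the squared saturation levels. For a cost of order $p$, put $C_*=\max_k(1+p/k)(\la_1+\dots+\la_k)$. We prove that the optimal cost grows exponentially with the horizon if $C<C_*$, and at most linearly if $C>\max\{C_*,2p\la_1\}$. Thus $C_*$ is the exact threshold for every $p\le1$, and for every $p$ when the reaction rate is fixed and the interval is long enough. In the remaining cases with quadratic cost, the two bounds differ by a factor of at most $4/3$. For three arctangent sensors on $(0,20)$ and quadratic cost, the critical reaction rate is $227\pi^2/2800$.
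\end{abstract}
\maketitle

\section{Introduction}
Let $H=L^2(0,L)$, and consider the controlled stochastic partial differential equation (SPDE)
\begin{equation}\label{sde}
dX(t)=[AX(t)+u(t)]\,dt+dW(t),\qquad X(0)=X_0 .
\end{equation}
The operator $A$ is self-adjoint and has finitely many nonnegative eigenvalues $\la_1>\dots>\la_n\ge0$. The model case is $A=\Delta+a$ with a reaction rate $a>0$. The controller sees only
\begin{equation}\label{Y}
dY^j(t)=g_j\big(\qv{X(t),\sg_j}\big)\,dt+dB^j(t),\qquad j=1,\dots,d,
\end{equation}
where $B$ is a Brownian motion independent of $W$, the probes $\sg_j\in H$ are fixed, and $g_j$ saturates at the levels $\pm c_j$.

This observation model comes from Bao, Cao and Qian \cite{BCQ25}. Their maximum principle assumes a bounded observation function, and their computations use three sensors with $g_j=\arctan$ on the time interval $[0,1]$. Over a long horizon, boundedness is a real restriction. One linear sensor that sees every unstable mode makes \eqref{sde} detectable, however long the interval is. A saturating sensor reports little more than a sign once the uncertainty is large. We ask how many such sensors are needed to keep the cost per unit time bounded.

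We use the measure transformation of \cite{BCQ25}. Under $\PP$, the process $Y$ is a Brownian motion independent of $(X_0,W)$. With $h(x)=(g_j(\qv{x,\sg_j}))_{j\le d}$, the physical measure $\QQ$ has density
\[
M(t)=\exp\Big\{\int_0^th(X(r))\cdot dY(r)-\frac12\int_0^t|h(X(r))|^2dr\Big\}
\]
on $\mathcal F_t$. A control is admissible if it is $H$-valued, $\mathcal F^Y$-progressively measurable, and has integrable paths. For $p>0$ let
\[
J_T(u)=\EE^\QQ\Big[\int_0^T\big(|X(t)|^p+|u(t)|^p\big)dt+|X(T)|^p\Big].
\]
For $p=2$ this is, up to a factor, the quadratic cost of \cite{BCQ25}.

\medskip
\noindent\textbf{Problem}: determine how $J^\star(T)=\inf_uJ_T(u)$ grows as $T\to\infty$.
\medskip

Related questions have a long history in control over communication channels. For a noiseless digital link, the threshold is the total expansion rate of the plant \cite{NE04}. For a noisy link, Sahai and Mitter \cite{SM06,SM06b} showed that moment stabilization is governed by the anytime capacity. Sahai \cite{Sah08} bounded this capacity in terms of Gallager's function, and attained the bound for erasure channels and for symmetric channels with positive zero-error feedback capacity. Conditions indexed by subsets of the modes appear in \cite{MFDN09} for links of random rate. Scalar plants with noisy binary measurements are treated in \cite{SJV04,LKJ20}, and the information that a nonlinear sensor must supply is studied in \cite{Li26a,Li26b}.

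The coding results for vector plants let the designer choose an encoder, which decides what is sent about each mode. There is no encoder in \eqref{Y}. By moving the state, the controller can only translate $d$ hyperplanes whose normals are fixed, and every reading mixes all the unstable modes. We know of no published exact moment threshold in this situation.

Our contribution has two parts. First, we give a lower bound on the growth of $J^\star(T)$. It is of a known type: the proof is a continuous-time form of Arikan's inequality \cite{Ari96}, and for $n=1$ it corresponds to the bound of \cite{Sah08}. Second, and this is the main result, we construct controls that use only the fixed sensors. Under Assumption \ref{ass} they attain the lower bound for all $p\le1$, and for $p>1$ under one explicit extra inequality. For $p>1$ and a short interval, a gap remains.

The construction uses several earlier ideas. Querying at a median goes back to \cite{Hor63,BZ74}; see also \cite{WFH13}. The adaptive scale of the controller follows \cite{BL00,NE04}. Our count of cubes under a linear flow is the one used for attractor dimensions \cite{DO80}, and the cancellation of the martingale part of a potential is in the spirit of defensive forecasting \cite{VTS05}.

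Section \ref{sec:pre} states the results and proves the lower bound. Section \ref{sec:search} solves a finite-dimensional search problem, and Section \ref{sec:control} turns its solution into a control for the SPDE. Section \ref{sec:ex} treats arctangent sensors.

\section{Preliminaries and main results}\label{sec:pre}
\subsection{Notation and assumptions}
We write $\EE=\EE^\PP$, and $K$ denotes a positive constant that may change from line to line.

\begin{ass}\label{ass}\
\begin{itemize}
\item[(H1)] $A$ is self-adjoint, with an orthonormal basis of eigenvectors $e_i$ and eigenvalues $\la_1>\dots>\la_n\ge0>\la_{n+1}\ge\cdots$, where $n\ge1$.
\item[(H2)] $W$ is a possibly cylindrical Wiener process. Its covariance is bounded, and positive definite on the span of $e_1,\dots,e_n$. The process $\int_0^te^{(t-r)A}dW(r)$ has continuous paths in $H$. The initial state is independent of $W$ and has moments of all orders.
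\item[(H3)] Each $g_j$ is Borel, $|g_j|\le c_j$, and $g_j(y)\to\pm c_j$ as $y\to\pm\infty$, where $c_j>0$.
\item[(H4)] $\sg_1,\dots,\sg_d$ are linearly independent, and $\qv{e_i,\sg_j}\ne0$ for all $i\le n$ and $j\le d$.
\end{itemize}
\end{ass}

We identify the span of $e_1,\dots,e_n$ with $\rr^n$. For $x\in\rr^n$, put $\|x\|=\max_i|x_i|$ and $x(t)=e^{tA}x$. With $S_k=\la_1+\dots+\la_k$, define
\begin{gather*}
C=\frac12\sum_{j=1}^dc_j^2,\qquad C_*=\max_{1\le k\le n}\Big(1+\frac pk\Big)S_k,\\
\ka=p\max_{1\le k\le n}\Big(\frac{S_k}k-\frac C{k+p}\Big),\qquad \bar\ka=\max\Big\{\ka,\ p\la_1-\frac C2\Big\}.
\end{gather*}

We need two standard estimates. The Tur\'an--Nazarov inequality \cite{Naz94} states that, for $f(t)=\sum_{i\le n}z_ie^{\la_it}$ and a set $E\subset[0,1]$ of positive measure, $\sup_{[0,1]}|f|\le e^{\max|\la_i|}(K/|E|)^{n-1}\sup_E|f|$. By (H1) and (H4), $\sup_{[0,1]}|\qv{z(t),\sg_j}|$ is a norm in $z$. Hence, for $z\ne0$ and $\eta>0$,
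\begin{equation}\label{turan}
\big|\{t\in[0,1]:|\qv{z(t),\sg_j}|\le\eta\|z\|\}\big|\le K\eta^{1/n}.
\end{equation}
Next, let $M,M'$ be the Girsanov densities on $[0,\tau]$, $\tau\ge1$, of integrands with $|h|^2,|h'|^2\le2C$. Pinsker's inequality and the Cauchy--Schwarz inequality give
\begin{equation}\label{pinsker}
\EE|M-M'|\le Ke^{C\tau}\Big(\EE\int_0^\tau|h_t-h'_t|^2dt\Big)^{1/4}.
\end{equation}

\subsection{A reference example}\label{sec:ref}
Let $A=\Delta+a$ with Dirichlet boundary conditions and $a\ge\pi^2/L^2$, so that $\la_i=a-\pi^2i^2/L^2$. Let $W$ be space-time white noise, let $X_0$ be deterministic, and let $g_j=\arctan$. Take for $\sg_j$ the indicator functions of disjoint intervals whose midpoints and lengths are irrational multiples of $L$. Then Assumption \ref{ass} holds, and $C=d\pi^2/8$.

\subsection{Growth of the optimal cost}
\begin{thm}\label{thm:main}
Let (H1)--(H4) hold and let $p>0$.
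\begin{itemize}
\item[(i)] $\liminf_{T\to\infty}T^{-1}\log J^\star(T)\ge\ka$.
\item[(ii)] If $\bar\ka<0$, then $\sup_{T\ge1}J^\star(T)/T<\infty$. If $\bar\ka\ge0$, then $\limsup_{T\to\infty}T^{-1}\log J^\star(T)\le\bar\ka$.
\end{itemize}
\end{thm}

Observe that $\ka>0$ if and only if $C<C_*$, and that $\bar\ka<0$ if and only if $C>\max\{C_*,2p\la_1\}$. For $p\le1$, the term $k=1$ shows that $\bar\ka=\ka$. This gives the following consequence.

\begin{cor}\label{cor}
Under (H1)--(H4), the optimal cost grows exponentially if $C<C_*$, and at most linearly if $C>\max\{C_*,2p\la_1\}$. Thus $C_*$ is the exact threshold whenever $C_*\ge2p\la_1$, and in particular for all $p\le1$. If $p\le1$ and $C\le C_*$, then $T^{-1}\log J^\star(T)\to\ka$.
\end{cor}

Since $C_*\ge(1+p)\la_1$, for $p>1$ the two bounds on the threshold differ by a factor of at most $2p/(1+p)$.

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
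Fix $k\le n$, $T\ge1$ and an admissible control. Let $X^{(k)}$ be the vector of the first $k$ coordinates of $X(T)$. Under $\PP$, given $(X_0,Y)$, it is Gaussian. The noise on $[0,1]$ alone bounds its density by $Ke^{-S_kT}$. Hence $\EE|X^{(k)}|^{-\alpha}\le Ke^{-\alpha S_kT/k}$ for $0<\alpha<k$.

Put $\ga=\alpha/(\alpha+p)$. Since $|h|^2\le2C$, we have $\EE M(T)^\ga\ge e^{-\ga(1-\ga)CT}$. H\"older's inequality gives
\[
\EE M(T)^\ga\le\big(\EE[M(T)|X^{(k)}|^p]\big)^\ga\big(\EE|X^{(k)}|^{-\alpha}\big)^{1-\ga}.
\]
Therefore $J_T(u)\ge K^{-1}\exp\{pT(S_k/k-C/(\alpha+p))\}$, where $K$ does not depend on $u$ or $T$. Let $T\to\infty$, and then $\alpha\uparrow k$.
\end{proof}

\section{Search with fixed probes}\label{sec:search}
When the uncertainty is large, the noise $W$ is negligible and each $g_j$ acts as a sign. This leads to a search for an unknown point $x\in\rr^n$ that moves along $x(t)$.

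A \emph{rule} on $[0,\tau]$ consists of $\mathcal F^Y$-progressive thresholds $m^1_t,\dots,m^d_t$, an $\mathcal F^Y_\tau$-measurable estimate $\hat x\in\rr^n$, and an $\mathcal F^Y_\tau$-measurable radius $\ell>0$. It is \emph{bounded} by a number if $|m^j_t|$, $\|\hat x\|$, $\ell$ and $1/\ell$ never exceed that number. With $\operatorname{sgn}0=1$, put
\begin{gather*}
h^j_t(x)=c_j\operatorname{sgn}\big(\qv{x(t),\sg_j}-m^j_t\big),\qquad M_t(x)=\exp\Big\{\int_0^th_r(x)\cdot dY(r)-Ct\Big\},\\
\phi(x)=\ell^p+\ell^{-p}\|x(\tau)-\hat x\|^{2p},\qquad R(x)=\EE[M_\tau(x)\phi(x)],\qquad N(x)=1+\|x\|^{2p}.
\end{gather*}
The loss $\phi$ becomes $\ell^pN$ after recentering at $\hat x$ and rescaling by $\ell$. This is what will allow us to iterate.

\begin{prop}\label{prop:search}
Let $\ka'>\bar\ka$, and let $\tau$ be a sufficiently large perfect square. For every absolutely continuous measure $\rho_0$ on $\{\|x\|\le2e^{\tau^3}\}$ with $\int N\,d\rho_0\le1$, there is a rule bounded by $e^{3\tau^2}$ such that $\int R\,d\rho_0\le e^{\ka'\tau}$.
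\end{prop}

The proof takes the rest of this section. Constants, and the meaning of ``$\tau$ large'', do not depend on $\rho_0$ or on the rule, and $K$ does not depend on $\tau$.

Choose $\la_0$ with $\bar\ka<p\la_0<\ka'$, and subtract it from every eigenvalue. A rule $(m_t,\hat x,\ell)$ for the shifted problem gives the rule $(e^{\la_0t}m_t,e^{\la_0\tau}\hat x,e^{\la_0\tau}\ell)$ for the original one, and $R$ is multiplied by $e^{p\la_0\tau}$. The shifted eigenvalues are distinct, possibly negative, and have $\bar\ka<0$. Hence there is $\epsilon\in(0,1)$ such that, with $C'=(1-\epsilon)C$, $S_0=0$ and $\ga_k=k/(k+p)$,
\begin{equation}\label{hyp}
2p\la_1\le C',\qquad S_k\le C'\ga_k\quad(0\le k\le n).
\end{equation}
It suffices to find, for the shifted problem, a rule bounded by $e^{2\tau^2}$ with $\int R\,d\rho_0\le e^{o(\tau)}$. We add Lebesgue measure on $[0,1]^n$ to $\rho_0$, so that now $\int N\,d\rho_0\le3$. Put
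\[
\rho_t(dx)=M_t(x)\rho_0(dx),\qquad\Gamma=\{\|x\|\le e^{\tau^2}\},\qquad s=\tau^{1/2},\qquad D=\tau^{2/3}.
\]

We use two potentials. The first limits, at every scale, the number of cubes that carry substantial mass. It cannot tell one cluster of mass from two, and the second potential deals with that.

\subsection{A potential for cubes}
Divide $[0,\tau]$ into \emph{stages} of length $s$. In the stage that starts at time $\iota s$, a \emph{scale} is a number $r\in2^{\mathbb Z}$ with $|\log r|\le2\tau^4-\iota\tau$. A \emph{cube} of scale $r$ is a set
\[
Q=\{x\in\Gamma:x(\iota s)\in r(z+[0,1)^n)\},\qquad z\in\mathbb Z^n,
\]
with $\rho_0(Q)>0$. There are at most $K\tau^4$ scales and $e^{K\tau^4}$ cubes. Put $\mu_Q=r^p\rho_t(Q)$.

Let $\alpha_0=0$, $\alpha_k=\alpha_{k-1}+kD(\ga_k-\ga_{k-1})$ and $b_k=C'\ga_k(1-\ga_k)$. For $0\le\theta\le s$ define
\[
\chi(\theta,\mu)=\Big(\sum_{k=0}^ne^{-\alpha_k-b_k\theta}\mu^{-\ga_k}\Big)^{-1},\qquad G_\theta(v)=\max_{0\le k\le n}(\ga_kv-\alpha_k-b_k\theta).
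\]
Then $e^{-G_\theta(v)}/(n+1)\le\chi(\theta,e^{-v})\le e^{-G_\theta(v)}\le1$. Since $\chi$ increases in $\mu$ and $\chi/\mu$ decreases,
\begin{equation}\label{minchi}
\min(1,e^v\mu)\le(n+1)e^{G_\theta(v)}\chi(\theta,\mu).
\end{equation}
The \emph{cube potential} is
\[
\CB_t=\sum_Q\chi(t-\iota s,\mu_Q),
\]
where the sum runs over all scales and cubes of the current stage. Finally, divide time into \emph{windows} of length $\Delta_0=\tau^{-10}$.

\begin{lem}\label{lem:cube}
For any thresholds, the following hold.
\begin{itemize}
\item[(a)] $\CB_0\le e^{KD}$.
\item[(b)] At a change of stage, $\CB_t\le\tau^{10}(\CB_{t-}+1)$.
\item[(c)] Outside an event of probability $e^{-\tau^2}$, in every window $\CB$ varies by at most a factor $K$, and the integral of its It\^o drift is at most $\Delta_0e^{KD}$.
\end{itemize}
\end{lem}

\begin{proof}
(a) At each scale, at most $2^n$ grid cubes touch the origin, and each contributes at most $1$. For the others, use $\chi(0,\mu)\le e^{\alpha_n}\mu^{\ga_n}$. Let $o_Q$ be one plus the distance of the grid cube from the origin. Since $\ga_n/(1-\ga_n)=n/p$, H\"older's inequality gives
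\[
\sum\mu_Q^{\ga_n}\le\Big(\sum\rho_0(Q)o_Q^{2p}\Big)^{\ga_n}\Big(\sum r^no_Q^{-2n}\Big)^{1-\ga_n}\le K.
\]
Sum over the scales, and use $\alpha_n\le KD$.

(b) Fix a new scale $r$ and a number $v$. Choose $k\in\{1,\dots,n\}$ with $kD$ nearest to $v$. Let $r'$ be the old scale in $[re^{-\la_ks},2re^{-\la_ks})$. At the end of the old stage, an old cube $Q'$ of scale $r'$ has moved into a box with sides at most $2re^{(\la_i-\la_k)s}$. It therefore meets at most $4^nP$ new cubes of scale $r$, where
\[
\log P=s(S_k-k\la_k).
\]
Put $v'=v+p\la_ks-\log P$. By subadditivity and \eqref{minchi},
\[
\sum_{Q\text{ of scale }r}\min(1,e^v\mu_Q)\le4^nP\sum_{Q'}\min(1,e^{v'}\mu_{Q'})\le KPe^{G_s(v')}\CB_{t-}.
\]
In the maximum defining $G_s$, term $i$ overtakes term $i-1$ at the point $iD+O(s)$. Since $v'=v+O(s)$ and $s=o(D)$, the maximum at $v'$ is attained at some $i\in\{k-1,k\}$. For both values of $i$ we have $S_k-k\la_k=S_i-i\la_k$. Using also $p\ga_i=i(1-\ga_i)$ and \eqref{hyp}, we obtain
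\[
\log P+G_s(v')=\ga_iv-\alpha_i+s(1-\ga_i)(S_i-C'\ga_i)\le G_0(v).
\]
Thus at most $Ke^{G_0(v)}\CB_{t-}$ new cubes of scale $r$ have $\mu_Q\ge e^{-v}$. On the other hand,
\[
\chi(0,\mu)\le e\sum_{v=0}^{\tau^5}e^{-G_0(v)}\mathbf 1\{\mu\ge e^{-v}\}+e^{\alpha_n-\ga_n\tau^5}.
\]
Summing over cubes and scales gives $\CB_t\le K\tau^9\CB_{t-}+1$.

(c) We have $d\mu_Q=\mu_Q\bar h_Q\cdot dY$, where $\bar h_Q$ is the $\rho_t$-average of $h_t$ over $Q$. Let a bar over a function of $\ga$ denote its average over $k$, with weights proportional to $e^{-\alpha_k-b_k\theta}\mu^{-\ga_k}$. Put $w=\chi\,\overline{\ga(1-\ga)}\in(0,1]$. Differentiation gives
\[
\partial_\theta\chi=C'w,\qquad\mu^2\partial_\mu^2\chi=\chi\big(2\bar\ga^2-\overline{\ga^2}-\bar\ga\big)\le-w .
\]
Say that probe $j$ \emph{cuts} $Q$ at time $t$ if $h^j_t$ is not constant on $Q$. If no probe cuts $Q$, then $|\bar h_Q|^2=2C$. Hence the drift of $\CB$ is at most
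\begin{equation}\label{driftB}
-\epsilon C\sum_Qw_Q+C\sum_{Q\text{ cut}}w_Q .
\end{equation}

In a given window, $\log\mu_Q$ oscillates by more than $1$ with probability at most $Ke^{-\tau^{10}/K}$. Outside an event of probability $e^{-\tau^2}$, this happens for no cube and no window. The functions $\log\chi$ and $\log w$ are Lipschitz in $(\theta,\log\mu)$, with a constant independent of $\tau$. So every $\chi$ and every $w_Q$ then varies by at most a factor $K$ in each window.

Fix a window, a probe $j$ and a scale $r$. Freeze the weights $w_Q$ of that scale at the start of the window. Let $\Sigma$ be their sum, and let $f(t)$ be their sum over the cubes that probe $j$ cuts at time $t$. Consider two cubes whose grid corners differ by a vector $z$ with $\|z\|\ge e^Dr$. If both are cut at time $\iota s+\theta$, then
\[
|\qv{z(\theta),\sg_j}|\le e^{Ks}r\le e^{-D/2}\|z(\theta_0)\|,
\]
where $\iota s+\theta_0$ is the start of the window. By \eqref{turan}, this occurs for a time at most $Ke^{-D/2n}\le\tau^{-2}\Delta_0$. Each cube has at most $e^{KD}$ neighbours with $\|z\|<e^Dr$, and $w_Q\le1$. Therefore, over the window,
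\[
\int f^2dt\le\Delta_0\big(\tau^{-2}\Sigma^2+e^{KD}\Sigma\big),\qquad\text{and so}\qquad\int f\,dt\le\Delta_0\big(2\Sigma/\tau+e^{KD}\big).
\]
Sum over probes and scales. For large $\tau$, the first term of \eqref{driftB} absorbs the terms $2\Sigma/\tau$. This proves (c).
\end{proof}

\subsection{A potential for pairs}
We sort pairs $(x,y)$ by their difference and by the position of $x$. Partition $\rr$ into the interval $(-\eta_0,\eta_0)$ and the intervals $\pm[2^i\eta_0,2^{i+1}\eta_0)$, $i\ge0$, where $\eta_0=e^{-2\tau^2}$. A \emph{class} $F$ is a product of $n$ such intervals that contains a vector with $e^{-\tau^2}\le\|z\|\le4e^{\tau^3}$. There are at most $K\tau^{3n}$ classes. Let $z^F$ be the point of the closure of $F$ whose coordinates have the least moduli, and put $\delta_F(t)=\|z^F(t)\|$. Then
\[
\delta_F(t)\le\|z(t)\|\le2\delta_F(t)\qquad(z\in F,\ 0\le t\le\tau).
\]

Call a time $t$ \emph{regular} for $F$ if one coordinate of $z^F(t)$ exceeds all the others in modulus by a factor $K_*$. By (H4), we can fix $K_*$ so large that, at regular times, each $\qv{z(t),\sg_j}$ has constant sign on $F$ and modulus at least $\delta_F(t)/K_*$. Let $T_F(t)$ be the measure of the irregular times in $[0,t]$. The eigenvalues are distinct, so $T_F(\tau)\le K$.

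For an integer $i<\tau$ and $t\in[i,i+1)$, partition $\rr^n$ into dyadic boxes $I$. Their $l$th side is the largest power of $2$ that does not exceed
\[
\epsilon_*\min_{i\le t'\le\tau}e^{-\la_lt'}\delta_F(t').
\]
At time $\tau$ we keep the last partition. If the constant $\epsilon_*$ is small, these boxes have four properties.
\begin{itemize}
\item[(P1)] The partition coarsens as $i$ increases.
\item[(P2)] At a regular time, each $h^j_t$ is constant on at least one of the sets $I$ and $I+F$. Indeed, the sides of $e^{tA}I$ are at most $\epsilon_*\delta_F(t)$. So the values of $\qv{x(t),\sg_j}$ on one of the two sets lie entirely below its values on the other.
\item[(P3)] Each side of $F$ is at most $K$ times the corresponding side of $I$. In particular, the sets $I+F$ have bounded overlap.
\item[(P4)] The sides of $e^{tA}I$ are at least $r_F(t)/K$, where $r_F(t)=e^{-\la_1(\tau-t)}\delta_F(\tau)$. This follows from $\delta_F(\tau)\le e^{\la_1(\tau-t')}\delta_F(t')$.
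\end{itemize}
Define
\[
\Pi_{F,I}(t)=\delta_F(\tau)^{2p}e^{-C'(\tau-t)-3CT_F(t)}\,(\rho_t\otimes\rho_t)\{x\in I\cap\Gamma,\ y-x\in F\}.
\]
With $\omega(\Pi)=(1+\Pi)^{\epsilon/4}-1$, the \emph{pair potential} is the finite sum
\[
\CP_t=\sum_{F,I}\omega(\Pi_{F,I}(t)).
\]

\begin{lem}\label{lem:pair}
For any thresholds, $\CP_0\le K$, and $\CP$ has no upward jumps. Outside an event of probability $3e^{-p\tau^2/2}$,
\begin{equation}\label{far}
\sup_{t\le\tau}\int_{\Gamma^c}\|y\|^p\rho_t(dy)\le e^{-p\tau^2/2},
\end{equation}
and the drift of $\CP$ is at most $e^{Ks}(1+\CB_t)$.
\end{lem}

\begin{proof}
Since $C'\ge2p\la_1$,
\begin{equation}\label{Piprod}
\Pi_{F,I}\le r_F(t)^{2p}\,(\rho_t\otimes\rho_t)\{x\in I\cap\Gamma,\ y-x\in F\}.
\end{equation}
We have $r_F(0)\le\delta_F(0)$ and $\omega(\Pi)\le\Pi$. Hence $\CP_0\le\iint\|y-x\|^{2p}d\rho_0\,d\rho_0\le K$. The claim about jumps follows from (P1) and the subadditivity of $\omega$. The integral in \eqref{far} is a nonnegative martingale that starts below $3e^{-p\tau^2}$, so the maximal inequality gives \eqref{far} with the stated probability.

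Fix a nonzero term $\Pi=\Pi_{F,I}$. Let $\beta$ and $\varrho$ be the averages of $h_t(x)+h_t(y)$ and of $h_t(x)\cdot h_t(y)$ under the measure that defines it. Then
\[
d\Pi=\Pi\big[\beta\cdot dY+(\varrho+C'-3C\dot T_F)\,dt\big],\qquad|\beta|^2\le8C,\qquad\varrho\le2C .
\]
At irregular times, the drift of $\omega(\Pi)$ is nonpositive by concavity. At a regular time, (P2) says that one of $h^j_t(x)$ and $h^j_t(y)$ is constant. If the other has average $\bar h$, then probe $j$ contributes $-(c_j^2+\bar h^2)/2$ to $\varrho-|\beta|^2/2$. Thus $\varrho-|\beta|^2/2\le-C$, and the drift of $\omega(\Pi)$ is
\begin{align*}
\Pi\omega'(\Pi)\Big[C'+\varrho-\frac{|\beta|^2}2\Big(1-\frac\epsilon4\Big)\frac\Pi{1+\Pi}\Big]
&\le\Pi\omega'(\Pi)\Big[C'-C+\epsilon C+\frac{4C}{1+\Pi}\Big]\\
&\le C\min(1,\Pi).
\end{align*}

It remains to sum these bounds. Let $r$ be the scale in $[r_F(t),2r_F(t))$. By \eqref{Piprod},
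\[
\min(1,\Pi_{F,I})\le\min\big(1,r^p\rho_t(I\cap\Gamma)\big)+\min\big(1,r^p\rho_t((I\cap\Gamma)+F)\big).
\]
By (P3) and (P4), a cube of scale $r$ meets at most $e^{Ks}$ of the sets $I$ and $I+F$. So the mass inside $\Gamma$ contributes at most
\[
e^{Ks}\sum_Q\min(1,\mu_Q)\le(n+1)e^{Ks}\CB_t
\]
to the sum over $I$, where we used \eqref{minchi} with $v=0$. If $y\in(\Gamma+F)\setminus\Gamma$, then $\|z^F\|\le2\|y\|$, and hence $r\le e^{K\tau}\|y\|$. By (P3) and \eqref{far}, the mass outside $\Gamma$ contributes at most $1$. Summing over the classes completes the proof.
\end{proof}

\subsection{Choice of the thresholds}
\begin{proof}[Proof of Proposition \ref{prop:search}]
Let $\Psi=1+\CB+e^{-D}\CP$. Its martingale part is
\[
\sum_j\int\Big(\int h^j_t\,d\Theta_t\Big)dY^j(t),
\]
where $\Theta_t$ is a finite, nonnegative, absolutely continuous measure. A cube $Q$ contributes $r^p\partial_\mu\chi\,\mathbf 1_Q\rho_t$ to $\Theta_t$. A pair term contributes $e^{-D}\omega'(\Pi)$ times the sum of the two marginals of the measure whose total mass is $\Pi$. The first marginal is carried by $\Gamma$, so $\Gamma$ carries at least half of $\Theta_t$.

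Fix a fine mesh that contains the integers, and let $t^\flat$ be the last mesh point not after $t$. Let $m^j_t$ be the smallest median of $\qv{x(t),\sg_j}$ under $\Theta_{t^\flat}$ in the range of $\qv{x(t),\sg_j}$ on $\Gamma$. Such a median exists because $\Gamma$ carries at least half of the mass. This defines the thresholds recursively, with $|m^j_t|\le e^{\tau^2+K\tau}$ and
\[
\Big|\int h^j_t\,d\Theta_t\Big|\le c_j\|\Theta_t-\Theta_{t^\flat}\|_{\mathrm{TV}} .
\]

For fixed $\tau$ and $\rho_0$, the right side tends to zero in $L^2(dt\otimes\PP)$ with the mesh size. Indeed, $\Theta_t$ is a finite sum. Its coefficients are Lipschitz in time and smooth in the masses, with derivatives polynomially bounded in the masses and their reciprocals. Moreover, uniformly in $x$ and in the thresholds, $M_t(x)^{\pm1}$ has bounded moments, and $M_t(x)$ is $\frac12$-H\"older in $t$ in every $L^q(\PP)$. We may therefore choose the mesh so that the martingale part of $\Psi$ stays in $[-1,1]$ outside an event of probability $e^{-\tau^2}$.

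Put $\bar\rho=\rho_\tau(\Gamma)$. Then $\EE\bar\rho\le3$, and Jensen's inequality gives
\[
\EE[1/\bar\rho]\le\int_{[0,1]^n}\EE[1/M_\tau(x)]\,dx=e^{2C\tau}.
\]
Let $E$ be the event on which $|\log\bar\rho|\le p\tau^2/2$, the martingale part stays in $[-1,1]$, and the conclusions of Lemmas \ref{lem:cube} and \ref{lem:pair} hold. Then $\PP(E^c)\le e^{-\tau^2/K}$.

We now work on $E$. Since $s=o(D)$, the drift of $\Psi$ over a window that starts at $t$ integrates to at most $\Delta_0(e^{KD}+\Psi_t/\tau)$. By the discrete Gronwall inequality, the value of $\Psi$ at the end of a stage is at most $K(\Psi+e^{KD})$, with $\Psi$ evaluated at the start of that stage. A change of stage multiplies $\Psi$ by at most $2\tau^{10}$. There are $\tau^{1/2}$ stages, and $\tau^{1/2}\log\tau=o(D)$. Hence $\Psi_\tau\le e^{KD}$.

By subadditivity, $\omega(\sum\Pi_{F,I}(\tau))\le\CP_\tau\le e^{KD}$, so $\sum\Pi_{F,I}(\tau)\le e^{KD}$. By \eqref{far}, $\rho_\tau(\rr^n)\le2\bar\rho$. Pairs that belong to no class have $\|y-x\|<e^{-\tau^2}$, and they contribute at most $4\bar\rho^2e^{K\tau-2p\tau^2}\le1$ to the next integral. Since $T_F(\tau)\le K$, we conclude that
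\[
\int_\Gamma\rho_\tau(dx)\int\|y(\tau)-x(\tau)\|^{2p}\rho_\tau(dy)\le e^{KD}.
\]
Choose $\hat x\in e^{\tau A}\Gamma$ measurably to minimize $\int\|y(\tau)-\hat x\|^{2p}\rho_\tau(dy)$. The minimum is at most $e^{KD}/\bar\rho$. With $\ell=\bar\rho^{-1/p}$, we get $\int\phi\,d\rho_\tau\le2+e^{KD}$ on $E$.

On $E^c$ take $\hat x=0$ and $\ell=1$. Then $\phi\le e^{K\tau}N$, and the Cauchy--Schwarz inequality bounds the contribution of $E^c$ by $e^{K\tau}\PP(E^c)^{1/2}\le1$. The rule is bounded by $e^{2\tau^2}$, and $\int R\,d\rho_0\le e^{KD}=e^{o(\tau)}$.
\end{proof}

\section{Construction of the control}\label{sec:control}
We return to the original eigenvalues and fix $\ka'>\bar\ka$.

\subsection{Removing the prior}
Let $U$ be uniform on $[0,1]^n$, and write $\bar R(x)=\int_{[0,1]^n}R(x+y)\,dy$. A \emph{mixture} is a random choice among finitely many rules, and its function $\bar R$ is the corresponding average.

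\begin{lem}\label{lem:mix}
There is a constant $K_0$ such that, for every sufficiently large square $\tau$, some mixture of rules bounded by $e^{3\tau^2}$ satisfies
\[
\bar R(x)\le\vartheta N(x)\quad\text{for all }x\in\rr^n,\qquad\vartheta=K_0e^{\ka'\tau}.
\]
\end{lem}

\begin{proof}
Let $\nu$ be a probability measure on $\mathbb B=\{\|x\|\le e^{\tau^3}\}$. Apply Proposition \ref{prop:search} to a fixed multiple of the convolution of $\nu/N$ with the law of $U$. This gives a rule with $\int(\bar R/N)\,d\nu\le Ke^{\ka'\tau}$.

The functions $\bar R/N$ are continuous on $\mathbb B$. Their convex hull meets the open convex set $\{f\in C(\mathbb B):\max f<2Ke^{\ka'\tau}\}$. Otherwise a separating functional, normalized to a probability measure, would contradict the previous paragraph. So some mixture satisfies the required bound on $\mathbb B$.

Now let $x=\theta\tilde x$ with $\theta\ge1$ and $\|\tilde x\|=e^{\tau^3}$. We have $h_t(x+U)=h_t(\tilde x+U)$ unless $|\qv{\tilde x(t),\sg_j}|\le e^{4\tau^2}$ for some $j$. Apply \eqref{turan} on each unit time interval, and then \eqref{pinsker}. This gives
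\[
\EE|M_\tau(x+U)-M_\tau(\tilde x+U)|\le e^{-\tau^3/5n}.
\]
Also, $\phi(x+U)\le(4\theta)^{2p}\phi(\tilde x+U)$ and $\phi(\tilde x+U)\le e^{K\tau^2}\|\tilde x\|^{2p}$. Hence
\[
\bar R(x)\le(4\theta)^{2p}\big(\bar R(\tilde x)+e^{-\tau^2}\|\tilde x\|^{2p}\big)\le Ke^{\ka'\tau}N(x).\qedhere
\]
\end{proof}

\subsection{The control law}
Fix $\tau$ as in Lemma \ref{lem:mix}, so large that $e^{\la_{n+1}\tau}\le1/4$. There is $K_1$, depending on $\tau$, such that $\phi(x+U)\le K_1N(x)$ always. The control has two further parameters, a small $\eta\in(0,\tau)$ and a large $\ell_*\ge1$. From now on $K$ may depend on all parameters except $\ell_*$, and $K'$ may depend on $\ell_*$ as well.

By (H4), there are $\psi_1,\dots,\psi_d$ in the domain of $A$ with $\qv{\psi_i,\sg_j}=\delta_{ij}$. Let $Z$ be the solution of \eqref{sde} with $u=0$. Let $Z^+$ be its component in $\rr^n$, and put $Z^-=Z-Z^+$. Suppose that $\xi$ is an adapted, locally Lipschitz path in the span of $e_1,\dots,e_n,\psi_1,\dots,\psi_d$, with $\xi(0)=0$. Then the control $u=\dot\xi-A\xi$ gives $X=Z+\xi$. So it suffices to specify $\xi$.

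The controller keeps an estimate $\hat z_b$ of $Z^+(b\tau)$ and a scale $\ell_b$, starting from $\hat z_0=0$ and $\ell_0=\ell_*$. On the block $[b\tau,(b+1)\tau]$ it proceeds as follows.
\begin{itemize}
\item[(1)] Draw a rule $(m,\hat x,\ell)$ from the mixture, and draw a fresh copy of $U$. Run the rule on the increments of $Y$. Put $\tilde m_t=\eta^{-1}\int_{(t-\eta)^+}^tm_r\,dr$.
\item[(2)] For $0\le t\le\tau$, let
\[
\xi_b(t)=-e^{tA}(\hat z_b-\ell_bU)-\ell_b\sum_j\tilde m^j_t\psi_j,
\]
and set $\xi(b\tau+t)=\xi_b(t)+(1-t/\eta)^+\big(\xi(b\tau)-\xi_b(0)\big)$.
\item[(3)] Update $\hat z_{b+1}=e^{\tau A}(\hat z_b-\ell_bU)+\ell_b\hat x$ and $\ell_{b+1}=\max\{\ell_*,\ell_b\ell\}$.
\end{itemize}

The rules are bounded, so $\ell_{b-1}\le K\ell_b$ and $|\xi(b\tau)-\xi_b(0)|\le K\ell_b$. The first term of $\xi_b$ solves $\dot\xi=A\xi$ and needs no control. Hence $|u|\le K\ell_b$ on the block.

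Define the rescaled error and the disturbance by
\[
x_b=\frac{Z^+(b\tau)-\hat z_b}{\ell_b},\qquad\zeta_b(t)=e^{tA}Z^-(b\tau)+\int_0^te^{(t-r)A}dW(b\tau+r).
\]
Let $\zeta_b^*=\sup_{t\le\tau}|\zeta_b(t)|$, and let $\Xi_b$ be the supremum of the norm of the stochastic integral alone. The variables $\Xi_b$ are identically distributed and, by Fernique's theorem, have all moments. For $\eta\le t\le\tau$,
\begin{equation}\label{probe}
\qv{X(b\tau+t),\sg_j}=\ell_b\big[\qv{(x_b+U)(t),\sg_j}-\tilde m^j_t\big]+\qv{\zeta_b(t),\sg_j}.
\end{equation}

Put $\CW_b=\ell_b^pN(x_b)$. On the block,
\begin{equation}\label{cost}
|X|^p+|u|^p\le K\big(\CW_b+(\zeta_b^*)^p\big).
\end{equation}
The new error $Z^+((b+1)\tau)-\hat z_{b+1}$ differs from $\ell_b[(x_b+U)(\tau)-\hat x]$ by a vector of norm at most $\Xi_b$. Therefore
\begin{equation}\label{step}
\CW_{b+1}\le4^p\ell_b^p\,\phi(x_b+U)+\ell_*^p+4^p\,\Xi_b^{2p}.
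\end{equation}

\subsection{Estimate of the cost}
\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Let $\mathcal G_b$ be generated by $(X_0,W)$ and by the observations and random draws before block $b$. Under $\QQ$, given $\mathcal G_b$ and the new draws, the increments of $Y$ on the block have a Girsanov density $M'$ with respect to Wiener measure. Its integrand is $h(X)$. We compare $M'$ with $M_\tau(x_b+U)$ when $\zeta_b^*\le\sqrt{\ell_*}$.

Fix $\beta>0$, and call $t$ \emph{exceptional} for probe $j$ if
\[
t<\eta,\qquad\text{or}\qquad|\tilde m^j_t-m^j_t|>\beta,\qquad\text{or}\qquad|\qv{(x_b+U)(t),\sg_j}-m^j_t|\le2\beta .
\]
At other times, \eqref{probe} shows that the argument of $g_j$ has the sign of $h^j_t(x_b+U)$, and modulus at least $\beta\ell_*-|\sg_j|\sqrt{\ell_*}$. Under Wiener measure, $m$ is independent of $U$. So the third alternative has probability at most a constant times $\beta$, uniformly in $x_b$ and $\eta$. For fixed $\beta$, the expected measure of the times satisfying the first two alternatives tends to zero with $\eta$.

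Choose $\beta$ small, then $\eta$ small, and then $\ell_*$ large. By (H3) and \eqref{pinsker}, the $L^1$ distance between the two densities, averaged over the draws, is then at most $\vartheta/K_1$. Lemma \ref{lem:mix} now gives
\begin{equation}\label{contr}
\EE^\QQ[\phi(x_b+U)\mid\mathcal G_b]\le\big(2\vartheta+K_1\mathbf 1\{\zeta_b^*>\sqrt{\ell_*}\}\big)N(x_b).
\end{equation}

The stable modes may blind the sensors just when $\CW_b$ is large, so we track the two together. Choose $q\ge1$ with $K_12^{-q}\le\vartheta$, and put $V_b=|Z^-(b\tau)|^q$. Then
\[
V_{b+1}\le2^{-q}V_b+2^q\,\Xi_b^q,\qquad\mathbf 1\{\zeta_b^*>\sqrt{\ell_*}\}\le2^q\ell_*^{-q/2}(V_b+\Xi_b^q).
\]
In particular, $V_b$ and $\zeta_b^*$ have moments bounded uniformly in $b$. Under $\QQ$, the variable $\Xi_b$ is independent of $(\CW_b,V_b)$.

Let $a_b=\EE^\QQ\CW_b$ and $a_b'=\EE^\QQ[\CW_bV_b]$. From \eqref{step}, \eqref{contr} and the bound $\phi(x_b+U)\le K_1N(x_b)$, we get
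\begin{align*}
a_{b+1}&\le2\cdot4^p\vartheta\,a_b+K\ell_*^{-q/2}(a_b+a_b')+K',\\
a'_{b+1}&\le4^p\vartheta\,a_b'+Ka_b+K'.
\end{align*}
As $\ell_*\to\infty$, the matrix of this system tends to a triangular matrix with spectral radius $2\cdot4^p\vartheta$. For large $\ell_*$ it follows that
\[
a_b\le K'\sum_{i=0}^b\big(4^{p+1}K_0e^{\ka'\tau}\big)^i .
\]

If $\bar\ka<0$, take $\ka'<0$ and $\tau$ so large that the ratio of this geometric sum is less than $1$. Then \eqref{cost} gives $\sup_t\EE^\QQ(|X(t)|^p+|u(t)|^p)<\infty$, and the cost is at most $K'(1+T)$.

If $\bar\ka\ge0$, the exponential growth rate of the cost is at most $\ka'+\tau^{-1}\log^+(4^{p+1}K_0)$. This can be made arbitrarily close to $\bar\ka$.

Finally, for fixed values of the random draws the control is admissible. The cost just estimated is an average of costs of admissible controls, so it bounds $J^\star(T)$ from above.
\end{proof}

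\section{Examples}\label{sec:ex}
We use the setting of Section \ref{sec:ref}, with $d$ arctangent sensors.

\begin{exm}[Critical reaction rate]
Let $p=2$, and define
\[
a_*=\pi^2\min_{k\ge1}\Big\{\frac d{8(k+2)}+\frac{(k+1)(2k+1)}{6L^2}\Big\}.
\]
Then $C<C_*$ if and only if $a>a_*$, and $C>C_*$ if and only if $a<a_*$. Indices $k>n$ do not matter here, because they have $S_k<S_n$. The extra condition $C>4\la_1$ reads $a<\pi^2(d/32+1/L^2)$. Taking $k=3$ in the minimum shows that it follows from $a<a_*$ once $dL^2\ge587$. In that case $a_*$ is the exact critical rate.

For $d=3$ and $L=20$, the minimum is attained at $k=5$, and
\[
a_*=\frac{227\pi^2}{2800}\approx0.800 .
\]
Comparing only the total expansion rate $S_n$ with $C$ would give the larger value $0.991$. For $d=3$ and $L=10$, our bounds do not meet. They give at most linear growth for $a<1.02$, and exponential growth for $a>1.18$.
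\end{exm}

\begin{exm}[Number of sensors on a long interval]
Fix $a>0$ and $p>0$. Since $0\le C_*-S_n\le pa$, a Riemann sum gives
\[
C_*=\frac{2a^{3/2}}{3\pi}L+O(1)\qquad(L\to\infty).
\]
So $C_*\ge2p\la_1$ for all large $L$. The optimal cost then grows at most linearly if $d>8C_*/\pi^2$, and exponentially if $d<8C_*/\pi^2$. The number of sensors needed is
\[
\frac{16}{3\pi^3}\,a^{3/2}L+O(1),
\]
and it is the same for all probes that satisfy (H4).
\end{exm}

\section{Concluding remarks}
Under (H1)--(H4), and whenever $C_*\ge2p\la_1$, fixed saturating sensors attain the threshold given by an information bound that uses only their amplitudes. The shapes of the responses and the positions of the probes do not affect it.

We have not decided the critical case $C=C_*$, or the range $C_*<C\le2p\la_1$, which can occur only for $p>1$. The quantity $2p\la_1$ enters through the pair potential alone. There a probe may cut one of two distant clusters, which halves the guaranteed rate at which the pair is resolved. Our control is also only an existence result, since its search rule tracks a very large number of cubes. It would be useful to know how close a particle approximation of the filter, such as that of \cite{BCQ25}, can come to the threshold.

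\begin{thebibliography}{99}
\bibitem{Ari96} E. Arikan, An inequality on guessing and its application to sequential decoding, \emph{IEEE Trans. Inform. Theory} 42 (1996).
\bibitem{BCQ25} F. Bao, Y. Cao and H. Qian, Numerical approximations for partially observed optimal control of stochastic partial differential equations, arXiv:2504.00381.
\bibitem{BL00} R. W. Brockett and D. Liberzon, Quantized feedback stabilization of linear systems, \emph{IEEE Trans. Automat. Control} 45 (2000).
\bibitem{BZ74} M. V. Burnashev and K. Sh. Zigangirov, An interval estimation problem for controlled observations, \emph{Problems Inform. Transmission} 10 (1974).
\bibitem{DO80} A. Douady and J. Oesterl\'e, Dimension de Hausdorff des attracteurs, \emph{C. R. Acad. Sci. Paris} 290 (1980).
\bibitem{Hor63} M. Horstein, Sequential transmission using noiseless feedback, \emph{IEEE Trans. Inform. Theory} 9 (1963).
\bibitem{LKJ20} A. Lalitha, A. Khina and T. Javidi, Causal posterior matching and its applications, arXiv:2012.03492.
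\bibitem{Li26a} M. Li, F. Liu, Y. Xiong, J. Xu and T. Liu, Sensing-limited control of noiseless linear systems under nonlinear observations, arXiv:2601.12782.
\bibitem{Li26b} M. Li, F. Liu, Y. Xiong, J. Xu, T. Liu, W. Yuan and S. Jin, How much sensing information is needed to control an unstable linear system?, arXiv:2606.31396.
\bibitem{MFDN09} P. Minero, M. Franceschetti, S. Dey and G. N. Nair, Data rate theorem for stabilization over time-varying feedback channels, \emph{IEEE Trans. Automat. Control} 54 (2009).
\bibitem{NE04} G. N. Nair and R. J. Evans, Stabilizability of stochastic linear systems with finite feedback data rates, \emph{SIAM J. Control Optim.} 43 (2004).
\bibitem{Naz94} F. L. Nazarov, Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type, \emph{St. Petersburg Math. J.} 5 (1994).
\bibitem{Sah08} A. Sahai, Why block length and delay behave differently if feedback is present, arXiv:cs/0610138.
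\bibitem{SM06} A. Sahai and S. Mitter, The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I: scalar systems, arXiv:cs/0601007.
\bibitem{SM06b} A. Sahai and S. Mitter, The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part II: vector systems, arXiv:cs/0610146.
\bibitem{SJV04} T. \c{S}im\c{s}ek, R. Jain and P. Varaiya, Scalar estimation and control with noisy binary observations, \emph{IEEE Trans. Automat. Control} 49 (2004).
\bibitem{VTS05} V. Vovk, A. Takemura and G. Shafer, Defensive forecasting, \emph{Proc. AISTATS} (2005).
\bibitem{WFH13} R. Waeber, P. I. Frazier and S. G. Henderson, Bisection search with noisy responses, \emph{SIAM J. Control Optim.} 51 (2013).
\end{thebibliography}
\end{document}
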